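# One Exact Modality in Three Does Not Improve the Worst-Case Rate of Private-Gradient Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modality federated distillation gives each client three distillation gradients and checks them against a stochastic gradient from private data. Ma et al. proved an $O(T^{-1/2})$ stationarity rate for this scheme, which is also the rate of a client that ignores its neighbors. We ask whether a better validation rule could do more if the three modalities never failed together. Suppose that the client knows three smooth losses completely, and that at every parameter at least one of them has exactly the gradient of the private objective. The correct modality may depend on the parameter. For $L$-smooth nonconvex objectives with initial gap $\Delta$, unrestricted dimension, and $n$ fresh private gradients of variance at most $\sigma^2$, we prove that the minimax expected squared gradient norm is
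$$\Theta\Big(\min\Big\{L\Delta,\ \frac{L\Delta}{n}+\sigma\sqrt{\frac{L\Delta}{n}}\Big\}\Big).$$
This is the rate of training alone. The lower bound allows unlimited memory and computation, and it holds even when the gradient points outward beyond a known radius. Under that condition, with unlimited computation, two modalities give the rate $\Theta(\min\{L\Delta,\sigma^2/n\})$ instead. Our losses are general smooth functions, and we do not claim that a particular network or logit filter produces them.

## I. Introduction

Federated distillation lets clients with different architectures learn from one another's predictions on public data [2]. Because some predictions may be Byzantine, a receiver must decide how far to trust the resulting gradients. Its own data provide a trusted but noisy test.

Ma, Shen, Tian, Ke and Lyu [1] build a decentralized method on this test. A client forms teachers in three modalities: class prediction, boundary decision and prediction correlation. It validates the three gradients against a private stochastic gradient and fuses what remains. With suitable step sizes, the average squared gradient norm over $T$ rounds is $O(T^{-1/2})$ [1, Corollary 2].

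Local SGD already attains this rate [3], and no method improves it when the teachers carry no information [4]. The interesting case is therefore that of informative teachers. A natural reason to keep several modalities is that an attack which corrupts one may leave another intact. We grant an ideal form of this hope: *at every parameter, at least one modality supplies the exact gradient of the private objective.*

Two slightly stronger promises give a large improvement. If two of the three modalities are exact at each parameter, a majority vote recovers the gradient without private data. If one fixed modality is exact everywhere, the client can optimize each loss separately and validate the three results, with error $O(\sigma^2/n)$ from $n$ private gradients. One might expect a rule that tracks the reliability of the modalities to retain some of this gain when the correct modality varies. We show that, in the worst case, no rule gains more than a constant factor.

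Our contributions are the following.

1. We construct three fixed smooth losses and exponentially many nonconvex objectives. At every point, the gradient of each objective equals the gradient of one of the losses, yet no two objectives share an approximate stationary point.
2. We deduce a lower bound for all fusion rules that matches training alone, with no logarithmic loss. It concerns bounded-variance private gradients in unrestricted dimension. In this setting, the rate in [1] cannot be improved by redesigning validation and fusion.
3. We show that three is the smallest number of modalities for which this happens, provided that computation is unlimited and the gradient points outward beyond a known radius.

Section II reviews related work and Section III states the problem. Section IV gives the construction, Section V contains the results and proofs, and Section VI concludes.

## II. Related Work

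### A. Robust Learning with Trusted Data

Zeno [5], FLTrust [6] and Bant [7] score untrusted updates using trusted data. Charikar, Steinhardt and Valiant [8] introduced semi-verified learning, in which a few trusted samples select from a short list of candidates. Our two-modality upper bound uses this principle. Lists of models also appear in optimization under oblivious noise [9] and in federated learning with a Byzantine majority [10].

Karimireddy, He and Jaggi [11] prove lower bounds for permutation-invariant methods, and Dorfman, Yehya and Levy [12] study changing Byzantine identities. In those settings the attacker hides within the noise of honest messages. Here the correct message has no noise, and the receiver may use its entire history.

### B. Lower Bounds and Auxiliary Information

Carmon et al. [13] and Arjevani et al. [4] proved the tight bounds $L\Delta\epsilon^{-2}$ and $L\Delta\sigma^2\epsilon^{-4}$ for finding an $\epsilon$-stationary point without side information. Their instances hide random directions, which a short list containing the exact gradient would expose. We obtain the same bounds when such a list is available everywhere at no cost. We borrow the device of revealing a gradient with small probability from [4].

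Auxiliary losses can accelerate optimization under Hessian similarity [14], [15]. Shyam and Bullins [16] give lower bounds for biased derivative oracles. Closest to our question, Dorn [17] determines the complexity of finite sums with free gradient predictions that are exact except on a fixed unknown set of components. In our problem the correct predictor changes with the parameter, and the predictions leave at most three possibilities for the full gradient.

Hidden paths are a classical source of lower bounds for stationarity [18], [19], and Guzmán and Nemirovski [20] used local smoothing to transfer lower bounds to smooth functions. The new ingredient here is a multi-scale construction that fits exponentially many hidden paths into three gradient fields.

## III. Problem Statement

We follow one honest client with private objective $F:\mathbb R^d\to\mathbb R$ and initial parameter $0$. A round of the method in [1] has $K$ local steps and $S$ distillation steps. Each step draws one private mini-batch, so $T$ rounds use $n=(K+S)T$ private gradients.

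We give the client more power than this. It receives a complete description of $Q$ distillation losses $\mathcal L^1,\dots,\mathcal L^Q:\mathbb R^d\to\mathbb R$, together with the constants in Section V-A. A *fusion rule with budget $n$* is any randomized procedure that requests at most $n$ private stochastic gradients at adaptively chosen points and returns a point $\hat\theta$. Each request uses a fresh sample. Memory, computation and evaluations of the losses are free.

This model includes gradient projection, gating, momentum, reputation scores and adaptive batch sizes. It treats the output of teacher construction as given. The convergence proof in [1] likewise uses the teachers only through a bound on their gradients.

## IV. Methodology

### A. Framework Overview

Fix a power of two $k\ge4$. The hard objective is indexed by a secret leaf $s\in\{0,1\}^k$ of a binary tree. We build it in three steps.

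1. **Branching curves.** Each leaf defines a curve. Two curves coincide until their leaves first differ.
2. **Multi-scale profiles.** The objective descends along the secret curve and ascends along curves that have left it. Farther from the tree, it depends on an increasingly coarse rounding of the departure level. Large gradients, which are cheap to estimate, then reveal only coarse information.
3. **Local smoothing.** We take a minimum over leaves and smooth it in a way that preserves local agreement between functions.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. All auxiliary cutoff functions are $C^2$, with first and second derivatives bounded independently of $k$.

### B. Branching Curves

For leaves $v\ne v'$, let $\tau(v,v')$ be the length of their common prefix, and put $\tau(v,v)=\infty$. Let $M=10^4$.

For each $j\le k$, assign to the prefixes of length $j$ vectors in $\mathbb R^k$ with norms at most $2M$ and mutual distances at least $M$. This is possible because a maximal $M$-separated subset of that ball has at least $2^k$ points, by volume. Write $w_{v,j}$ for the vector of the length-$j$ prefix of $v$.

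Let $\phi(z)$ equal $0$, $z^2/2$, $1-(2-z)^2/2$ and $1$ on $(-\infty,0]$, $[0,1]$, $[1,2]$ and $[2,\infty)$, respectively. Define
$$p_v(t)=\big(\phi(t-j+\tfrac12)\,w_{v,j}\big)_{j=1}^k .$$
The integer translates of $\phi'$ sum to one, so $\|\dot p_v\|\le2M$.

A point of the parameter space is $y=(t,x_1,\dots,x_k)\in\mathbb R^{1+k^2}$. Let $\rho$ be the Huber function on $\mathbb R^k$, equal to $\|z\|^2/2$ for $\|z\|\le5M$ and to $5M\|z\|-25M^2/2$ otherwise. The residuals are
$$R_v(y)=\sum_{j=1}^k\rho\big(x_j-p_{v,j}(t)\big),\qquad R_*(y)=\min_vR_v(y).$$

We also use a stopped clock $\bar t=\psi(t)$. Here $0\le\psi'\le1$, $\psi(t)=t$ for $t\le k$, and $\psi$ is constant for $t\ge k+1$.

### C. Multi-Scale Profiles

Fix a nondecreasing ramp $r$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Define the staircases
$$H(z)=\lfloor z\rfloor+r(z-\lfloor z\rfloor),\qquad H^*(z)=2H(z/2).$$
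Let $b$ be the $2$-periodic function equal to $r(z)-r(z-0.4)$ on $[0,2]$.

A *profile* is a function of $(t,R)\in\mathbb R\times[0,\infty)$. We define private profiles $m_\tau$ for $\tau\in\{0,\dots,k-1,\infty\}$, and public profiles $m^1_v,m^2_v,m^3_v$ for each leaf $v$. We always take $m^1_v=0$.

**The range $R\le4$.** Put
$$u=t-R\,r(R-2),\qquad D=(1-r(R))\,(t-H(t)).$$
Choose cutoffs $\chi_2,\chi_3$ with values in $[0,1]$. The function $\chi_2$ is supported in $[0.1,0.8]$ and equals one on $[0.2,0.75]$. The function $\chi_3$ is supported in $[0.3,0.7]$ and equals one on $[0.4,0.65]$. Set
$$
\begin{aligned}
m_\tau&=\min\{H(u)+D,\ \tau\},\\
m^2_v&=D\sum_{j=0}^{k-1}v_{j+1}\chi_2(t-j),\\
m^3_v&=H(u)+D-D\sum_{j=0}^{k-1}v_{j+1}\chi_3(t-j).
\end{aligned}
$$
For $R\le2$ we have $u=t$, and $H(t)+D$ is a convex combination of $H(t)$ and $t$. In this range,
$$m_\tau=H(t)+D\ \text{ for }t\le\tau,\qquad m_\tau=\tau\ \text{ for }t\ge\tau.\tag{1}$$

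**The range $4\ell\le R\le8\ell$, for $\ell=1,2,4,\dots$.** Put $z=(t-R)/\ell$. Write $\lfloor\tau/\ell\rfloor=e+o$ with $e$ even and $o\in\{0,1\}$. For $\tau=\infty$, take $e=\infty$ and $o=0$. In the table, $H$, $H^*$ and $b$ are evaluated at $z$.

| Row | $m_\tau/\ell$ | $m^2_v/\ell$ | $m^3_v/\ell$ |
|---|---|---|---|
| 0 | $\min\{H,e\}+o\,r(z-e)$ | $0$ | $H$ |
| 1 | $\min\{H,e\}+o\,r(z-e)$ | $b$ | $H$ |
| 2 | $\min\{H^*,e\}+o\,r(z-e)$ | $b$ | $H^*$ |
| 3 | $\min\{H^*,e\}+o\,r(z-e)$ | $b$ | $H^*+b$ |
| 4 | $\min\{H^*,e\}+o\,r(z-e)$ | $1$ | $H^*+b$ |
| 5 | $\min\{H^*,e\}$ | $0$ | $H^*$ |

Divide $[4\ell,8\ell]$ into five equal intervals, called phases. At relative position $\nu\in[0,1]$ in phase $h$, use $1-r(\nu)$ times row $h-1$ plus $r(\nu)$ times row $h$.

The first entry of row 0 equals $\min\{H,\lfloor\tau/\ell\rfloor\}$. Hence row 5 at scale $\ell$ gives the same profiles as row 0 at scale $2\ell$, and row 0 at scale $1$ continues the profiles from $R\le4$. Each scale erases one binary digit of $\tau$.

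### D. Objectives and Distillation Losses

Let $C_1\ge1$ be the absolute constant in Lemma 5(a) below. Choose a convex function $W$ with $W(t)=t$ for $t\ge0$ and $W'(t)=-2C_1-1$ for $t\le-1$. Let $\kappa\ge4C_1$ be an absolute constant, to be fixed in Lemma 8. Define the *pieces*
$$\Phi[m,v](y)=W(t)+\kappa R_v(y)-2m\big(\bar t,R_v(y)\big).$$
As a function of its residual, each piece increases with slope in $[\kappa/2,2\kappa]$. Set
$$f_s=\min_v\Phi[m_{\tau(s,v)},v],\qquad f^q=\min_v\Phi[m^q_v,v]\quad(q=1,2,3).$$

Finally, for a small absolute constant $\eta\le1$, put
$$\widehat f(\theta)=\max_y\Big\{f(y)-\frac{\|y-\theta\|^2}{2\eta}\Big\}.\tag{2}$$
Before rescaling, the objectives are $F_s=\widehat{f_s}$ and the losses are $\mathcal L^q=\widehat{f^q}$. The losses do not depend on $s$.

## V. Theoretical Analysis

### A. Assumptions

**Assumption 1 (Smooth objective with bounded gap).** The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

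**Assumption 2 (Private gradients).** A request at $\theta$ returns $g(\theta;\xi)$ for a fresh independent sample $\xi$. Its mean is $\nabla F(\theta)$, and $\mathbb E\|g(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$.

**Assumption 3 (One exact modality).** Each $\mathcal L^q$ has an $L$-Lipschitz gradient, and
$$\nabla F(\theta)\in\{\nabla\mathcal L^1(\theta),\dots,\nabla\mathcal L^Q(\theta)\}\quad\text{for every }\theta.$$

**Assumption 4 (Confinement).** The client is given a radius $B>0$ such that $\langle\nabla F(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge B$.

Assumption 4 is needed only for the upper bound with two modalities. Imposing it makes the lower bounds stronger. Define
$$\mathcal E_Q(n)=\inf_{\text{fusion rules}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla F(\hat\theta)\|^2 .$$
The supremum runs over all dimensions, radii and instances satisfying Assumptions 1–4 with the given $L,\Delta,\sigma>0$. We write $\asymp$ for equality up to absolute constant factors.

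### B. Main Result

**Theorem 1 (Three modalities).** *For all $Q\ge3$ and $n\ge1$,*
$$\mathcal E_Q(n)\asymp\varepsilon_n^2:=\min\Big\{L\Delta,\ \frac{L\Delta}{n}+\sigma\sqrt{\frac{L\Delta}{n}}\Big\}.$$
*The lower bound is attained in dimension $O((L\Delta/\varepsilon_n^2)^2)$, with losses that depend only on $L,\Delta,\sigma,n$. In the hard instances, the gradients of the objective and of all losses have norm at most $\sqrt{L\Delta}$.*

The next statement uses the second-moment condition and the error measure of [1].

**Corollary 2.** *Let $G_g^2\ge2L\Delta$ and $(K+S)T\ge G_g^2/(L\Delta)$. Consider any fusion rule that produces $\theta^0,\dots,\theta^{T-1}$ using $(K+S)T$ private gradients. There is an instance satisfying Assumptions 1, 3 and 4 with $Q=3$, with distillation gradients of norm at most $G_g$ and unbiased private gradients of second moment at most $G_g^2$, such that*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\ge c\,G_g\sqrt{\frac{L\Delta}{(K+S)T}}.$$

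*Proof.* Apply Theorem 1 with $\sigma^2=G_g^2/2$ to the rule that returns a uniformly random iterate. The second moment is at most $\sigma^2+L\Delta\le G_g^2$. ∎

**Theorem 3 (Two modalities).** *For all $n\ge2$, we have $\mathcal E_2(n)\asymp\min\{L\Delta,\sigma^2/n\}$.*

*Proof sketch.* Theorem 1 rests on three facts.

1. Near every point, $f_s$ differs from some $f^q$ by a constant (Lemma 7). After smoothing, this gives Assumption 3.
2. An approximate stationary point identifies all $k$ bits of $s$ (Lemmas 8 and 9).
3. Where gradients can have squared norm of order $\ell$, they reveal only agreement with $s$ in whole blocks of $\ell$ bits (Lemma 9). Such observations are too coarse to offset their lower cost (Lemma 10).

### C. Properties of the Curves and Profiles

**Lemma 4 (Geometry).** *Let $v\ne v'$ and $J=\tau(v,v')$.*

*(a) The gradient $\nabla R_v$ is $C$-Lipschitz, $|\partial_tR_v|\le C$, and $\|\nabla R_v\|^2\le C\min\{R_v,k\}$.*

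*(b) We have $p_v(t)=p_{v'}(t)$ exactly when $t\le J+\frac12$. At every point,*
$$\bar t<J+0.6+\max\{R_v,R_{v'}\}/100.$$

*(c) The product $\langle p_v-p_{v'},\dot p_v-\dot p_{v'}\rangle$ is nonnegative. For $t\le k+1$, it is at least $\min\{1,\|p_v-p_{v'}\|^{3/2}\}$.*

*Proof.* (a) The map $\nabla\rho$ is $1$-Lipschitz, and $\|\nabla\rho\|^2\le\min\{2\rho,25M^2\}$. At most two blocks of $p_v$ move at any time, each with bounded velocity and acceleration. The chain rule gives the claims.

(b) The first claim follows from the definition of $p_v$. For the second, put $h=\bar t-J-\frac12$. We may assume that $h\ge0.1$. Since $\rho$ is convex and even,
$$R_v+R_{v'}\ge\tfrac14\|p_v-p_{v'}\|^2\ge\frac{M^2}{4}\sum_{j=J+1}^k\phi(t-j+\tfrac12)^2.$$
Because $\bar t\le\min\{t,k+1\}$, the number of arguments that are at least $0.1$ is at least
$$\min\{\lfloor h+0.9\rfloor,k-J\}\ge\max\{1,h-\tfrac12\}\ge h/2.$$
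Each contributes at least $M^2\phi(0.1)^2/4=625$. Thus $\max\{R_v,R_{v'}\}\ge100h$.

(c) The product equals $\sum_{j>J}(\phi\phi')(t-j+\frac12)\|w_{v,j}-w_{v',j}\|^2\ge0$. Put $h=t-J-\frac12$ and $\omega=\|w_{v,J+1}-w_{v',J+1}\|\ge1$. If $h\le0$, the curves coincide. If $0<h\le1$, their distance is $h^2\omega/2$ and the product is $h^3\omega^2/2$, which suffices. If $h>1$ and $t\le k+1$, the index $j=\min\{\lfloor t\rfloor,k\}$ exceeds $J$ and has argument in $[\frac12,\frac32]$. Its term is at least $M^2/16\ge1$. ∎

**Lemma 5 (Profiles).**

*(a) All profiles are $C_1$-Lipschitz for an absolute constant $C_1$. Except possibly for $m_\tau$ on the line $t=\tau$, they are $C^2$ with Hessian norm at most $C_1/(1+R)$.*

*(b) If $R\ge1$ and $t<\tau+0.6+R/100$, then $m_\tau(t,R)=m_\infty(t,R)$.*

*(c) For $R\ge1$, the public profiles do not depend on $v$. Near each point with $R>1$, the profile $m_\tau$ differs from one of them by a constant.*

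*(d) For $\ell$ a power of two and $R\ge4\ell$, the profile $m_\tau$ depends on $\tau$ only through $\lfloor\tau/\ell\rfloor$.*

*Proof.* (a) For $R\le4$, use (1), the bound $|t-H(t)|\le1$, and the fact that $H$ is constant near each integer. The table entries have bounded first and second derivatives, and consecutive rows differ by at most $2$. At scale $\ell$, each profile therefore has the form $\ell G((t-R)/\ell,R/\ell)$, where $G$ has uniformly bounded first and second derivatives. The phases join smoothly because $r$ is constant near $0$ and $1$.

(b) For $1\le R\le4$, we have $D=0$ and $u<\tau+0.64$, so $H(u)\le\tau$. At scale $\ell$,
$$t-R<\tau+0.6-3.96\ell<\tau-2\ell<e\ell .$$
Thus $z<e$, and every row agrees with its version for $\tau=\infty$.

(c) Independence of $v$ follows from $D=0$. For $1<R<4$, the function $\min\{H(u),\tau\}$ is locally constant or locally equal to $m^3$. For the table, we divide all profiles by $\ell$ and consider two overlapping open regions.

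First let $z<e+\frac12$. In phases 1 and 2, we have $m_\tau=m^3$. In phases 3–5, we have $m_\tau=H^*$. This function varies only on $[1.6,1.8]+2\mathbb Z$, near which $b=0$. It is therefore locally constant or locally equal to $m^3$.

Now let $z>e$. If $o=0$, then $m_\tau=e$ is constant, so let $o=1$. On $(e,e+1)$ we have $r(z-e)=b=H-e$ and $H^*=e$.

- In phases 1–4, $m_\tau=e+r(z-e)$ is locally constant unless $z-e\in[0.8,0.9]$. There it agrees up to a constant with $m^3,m^2,m^2,m^3$, respectively.
- In phase 5, $m_\tau=e+(1-r(\nu))r(z-e)$. This equals $m^3$ for $z<e+1$, and equals $e+m^2$ for $z>e+0.9$.

Near a phase boundary, all profiles are given by a single row, so the same agreements hold there.

(d) This is immediate from the table. ∎

### D. Local Agreement with Three Losses

If $v\ne s$ and $t<\tau(s,v)+\frac12$, call $v$ *redundant* for $f_s$. Near such a point, $R_v=R_s$. Also $m_{\tau(s,v)}\le m_\infty$, by definition for $R\le4$ and by Lemma 5(b) otherwise. Redundant pieces can therefore be deleted locally. Call a leaf *active* if its piece attains the minimum and, in the case of $f_s$, it is not redundant.

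**Lemma 6 (Active pieces).** *Let $f$ be any $f_s$ or $f^q$.*

*(a) A leaf attaining the minimum satisfies $R_v=R_*$ or $R_v<1$.*

*(b) For a constant $\Lambda$ depending only on $\kappa$, the function $f-\frac\Lambda2\|\cdot\|^2$ is concave. The superdifferential $\partial f(y)$ is the convex hull of the gradients of the active pieces. Its elements satisfy $\|g\|^2\le\Lambda\min\{1+R_*(y),k\}$.*

*Proof.* (a) Suppose that $R_v\ge1$ and $R_v>R_*=R_{\hat v}$. The prefix lengths $\tau(s,v)$ and $\tau(s,\hat v)$ are either equal or both at least $\tau(v,\hat v)$. Lemmas 4(b) and 5(b) then give
$$m_{\tau(s,v)}(\bar t,R_v)=m_{\tau(s,\hat v)}(\bar t,R_v).\tag{3}$$
The same equality holds for public profiles by Lemma 5(c). Pieces increase strictly with the residual, so the piece of $\hat v$ is smaller than that of $v$.

(b) Nonredundant pieces avoid the exceptional line in Lemma 5(a). The map $y\mapsto(\bar t,R_v)$ has a $C$-Lipschitz Jacobian of squared norm at most $C(1+R_v)$. The Hessian bound $C_1/(1+R_v)$ cancels this growth, so these pieces are uniformly smooth. Locally, $f$ is thus a finite minimum of uniformly smooth functions. This gives the concavity and the formula for $\partial f$. The norm bound follows from (a) and Lemma 4(a). ∎

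For each $y$, let $\hat v(y)$ be the lexicographically first leaf attaining $R_*(y)$. Let $\ell(y)$ be the least $\ell\in\{1,2,4,\dots\}$ with $R_*(y)\le8\ell$.

**Lemma 7 (Local agreement).** *For every $s$ and $y$, there is $q\in\{1,2,3\}$ such that $f_s-f^q$ is constant near $y$. The index $q$ can be chosen as a function of $y$ and $\lfloor\tau(s,\hat v(y))/\ell(y)\rfloor$.*

*Proof.* Write $\hat v=\hat v(y)$, and first suppose that $R_*(y)>1$. By Lemma 6(a) and continuity, only leaves attaining $R_*$ at $y$ can attain the minima near $y$. The strict inequality of Lemma 4(b) for these leaves persists nearby with $R_*$ in place of the maximum. The argument for (3) therefore gives, near $y$,
$$f_s=W+\kappa R_*-2m_{\tau(s,\hat v)}(\bar t,R_*),\qquad f^q=W+\kappa R_*-2m^q(\bar t,R_*).$$
Lemma 5(c) and (d) finish this case.

Now suppose that $R_*(y)\le1$, so $\ell(y)=1$. Only leaves in $\mathcal V=\{v:R_v(y)<2\}$ matter near $y$. Distinct leaves in $\mathcal V$ satisfy
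$$t=\bar t<\tau(v,v')+0.62.\tag{4}$$

*Case 1: $t\in(j+0.4,j+0.65)$ for an integer $0\le j<k$.* By (4), the leaves in $\mathcal V$ share their first $j$ bits. If $\tau(s,\hat v)<j$, all their private profiles equal the same constant, and $q=1$ works. Otherwise, near $y$,
$$m_{\tau(s,v)}=j+D\,\mathbf 1[v_{j+1}=s_{j+1}],\qquad m^2_v=Dv_{j+1},\qquad m^3_v=j+D(1-v_{j+1}).$$
Take $q=2$ if $s_{j+1}=1$, and $q=3$ otherwise. This bit is determined by $\hat v$ and $\tau(s,\hat v)$.

*Case 2: no such $j$ exists.* Now (4) forces $t\le\tau(v,v')+0.4$. All residuals in $\mathcal V$ coincide near $y$, so each minimum selects the largest profile.

If $\tau(s,\hat v)<t-\frac12$, all private profiles again equal the same constant, and $q=1$ works. Otherwise $s\in\mathcal V$, and the largest private profile is $m_\infty=H+D$. Since $D\ge0$ on the supports of the cutoffs, this is locally also the largest $m^3_v$, with one possible exception. The exception is that $t-j\in[0.3,0.7]$ for some $0\le j<k$, and all $v\in\mathcal V$ have $v_{j+1}=1$. In that event $m^2_v=D=m_\infty-j$ near $y$, and $q=2$ works. ∎

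### E. Location of Stationary Points

**Lemma 8 (No spurious stationary points).** *Let $c_0=1/(2+4M)$, and let $\kappa$ be a sufficiently large absolute constant. If $g\in\partial f_s(t,x)$ and $\|g\|\le c_0$, then $t>k$ and $\|x-p_s(t)\|\le1$.*

*Proof.* Let $\mathbf e$ be the unit vector in the $t$ direction. An active piece with profile $m$ has gradient $a_v\mathbf e+\beta_v\nabla R_v$, where
$$a_v=W'-2\psi'\partial_tm,\qquad |a_v|\le4C_1+1,\qquad \beta_v\in[\kappa/2,2\kappa].$$
Write $g$ as a convex combination of these gradients with weights $\lambda_v$. Put $a=\sum\lambda_va_v$, $\beta=\sum\lambda_v\beta_v$ and $\mu_v=\lambda_v\beta_v/\beta\ge\lambda_v/4$. Then $g=a\mathbf e+\beta\sum\mu_v\nabla R_v$.

If $\|x_j\|\ge3M$, then for every leaf $v$,
$$\Big\langle\nabla\rho(x_j-p_{v,j}),\frac{x_j}{\|x_j\|}\Big\rangle\ge5M\,\frac{\|x_j\|-2M}{\|x_j\|+2M}\ge M.\tag{5}$$
This contradicts $\|g\|\le c_0$. So all blocks lie in the quadratic range of $\rho$, and $R_v=\|x-p_v\|^2/2$.

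Let $\bar p=\sum\mu_vp_v$ and
$$\Gamma=\tfrac12\sum_{v,v'}\mu_v\mu_{v'}\langle p_v-p_{v'},\dot p_v-\dot p_{v'}\rangle\ge0.$$
The components of $g$ are $g_x=\beta(x-\bar p)$ and $g_t=a+\beta\Gamma-\langle g_x,\sum\mu_v\dot p_v\rangle$. Consequently,
$$\|x-\bar p\|\le1/\kappa,\qquad |a+\beta\Gamma|\le\tfrac12.\tag{6}$$
In particular,
$$a\le\tfrac12,\qquad \Gamma\le(8C_1+3)/\kappa.\tag{7}$$

Suppose that $s$ is the only active leaf. Then $\Gamma=0$ and $\|x-p_s\|\le1/\kappa$, so its profile is locally $\bar t$. If $t\le k$, then $a=W'-2\le-1$, contradicting (6). The conclusion holds in this case.

It remains to exclude an active leaf $v\ne s$. Its existence implies $t\ge\frac12$. Also $t<k+1$, since otherwise $a=1$. By (1), any such leaf with $R_v<2$ has the locally constant profile $\tau(s,v)\le\bar t-\frac12$, and so has $a_v=1$.

*Case 1: all active residuals equal some $R\le0.8$.* The leaf $s$ cannot be active, because its profile $\bar t$ would make its piece strictly smaller than that of $v$. Hence $a=1$, contradicting (7).

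*Case 2: all active residuals equal some $R>0.8$.* By (6),
$$\sum_{v,v'}\mu_v\mu_{v'}\|p_v-p_{v'}\|^2=4R-2\|x-\bar p\|^2\ge3R.$$
Each squared distance is at most $8R$. The pairs with squared distance at least $R$ therefore have total weight at least $\frac14$. Lemma 4(c) gives $\Gamma\ge0.1$, contradicting (7) for large $\kappa$.

*Case 3: the active residuals are not all equal.* By Lemma 6(a), they are all below $1$. By Lemma 4(b), $t\in(j+0.5,j+0.62)$ for some $j<k$. The active leaves share their first $j$ bits and occupy exactly two positions, according to bit $j+1$.

The secret shares this prefix too. Otherwise the active profiles would be the same constant, forcing equal residuals. Thus $s$ is active, and all other active leaves have a common position $p'$, residual $R'$ and profile $j$. Equality of the pieces gives
$$\kappa(R_s-R')=2(1-r(R_s))(t-j).$$
Hence $R_s\ge R'$. Either $R_s>0.8$ or the right side is at least one, so also $R_s\ge1/\kappa$.

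Here $a_s\ge-1$, and the other $a_v$ equal $1$. Thus (7) gives $\lambda_s\ge\frac14$ and $\mu_s\ge\frac1{16}$. Moreover $\|x-p_s\|\ge\sqrt{2/\kappa}\ge2\|x-\bar p\|$, and $\|x-p'\|\le\|x-p_s\|$. It follows that
$$(1-\mu_s)\|p'-p_s\|=\|\bar p-p_s\|\ge\tfrac12\|x-p_s\|\ge\max\{\tfrac14\|p'-p_s\|,(2\kappa)^{-1/2}\}.$$
Lemma 4(c) now yields $\Gamma\ge(2\kappa)^{-3/4}/64$, contradicting (7) for large $\kappa$. ∎

We fix $\kappa$, and with it $\Lambda$. We use the following standard facts about Moreau envelopes, applied to $-f$ (see [21]). If $f-\frac\Lambda2\|\cdot\|^2$ is concave and $\eta\le1/(2\Lambda)$, then the problem in (2) is strongly concave. Its unique local maximizer $y_f(\theta)$ is $2$-Lipschitz in $\theta$, and
$$\nabla\widehat f(\theta)=\frac{y_f(\theta)-\theta}{\eta}\in\partial f(y_f(\theta)).\tag{8}$$

For a power of two $\ell\le k$, define
$$A_\ell(s,v)=\lfloor\min\{\tau(s,v),k\}/\ell\rfloor .$$
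This counts the initial blocks of length $\ell$ on which $s$ and $v$ agree.

**Lemma 9 (The smoothed family).** *For suitable absolute constants $\eta$ and $C_2$, the following hold.*

*(a) All $F_s$ and $\mathcal L^q$ are $C_2$-smooth, and $\nabla F_s(\theta)\in\{\nabla\mathcal L^q(\theta):q=1,2,3\}$.*

*(b) We have $F_s(0)-\inf F_s\le3k$ and $\langle\nabla F_s(\theta),\theta\rangle\ge\|\theta\|-Ck$.*

*(c) The sets $\{\theta:\|\nabla F_s(\theta)\|\le c_0\}$ are pairwise disjoint.*

*(d) For each $\theta$, there are a power of two $\ell_\theta\le k$ and leaves $v^1,v^2,v^3$, all independent of $s$, such that the three values $A_{\ell_\theta}(s,v^q)$ determine $\nabla F_s(\theta)$. Moreover, $\|\nabla\mathcal L^q(\theta)\|^2\le C_2\ell_\theta$ for each $q$.*

*Proof.* Write $y^q=y_{f^q}(\theta)$.

(a) Smoothness follows from (8). By Lemma 7, some $f_s-f^q$ is constant near $y_{f_s}(\theta)$. This point is then a local maximizer in (2) for $f^q$, so it equals $y^q$. The gradients agree by (8).

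(b) Pieces increase with the residual, and $m_\tau(\bar t,0)\le\bar t$. Hence $F_s\ge f_s\ge t-2\bar t\ge-k-1$. The piece of $s$ is globally smooth, with constant at most $\Lambda$ after enlarging $\Lambda$ if necessary. At the origin it has value $0$ and gradient $-\mathbf e$. Thus $f_s(y)\le\|y\|+\|y\|^2/(4\eta)$, which gives $F_s(0)\le\eta\le1$.

For an active piece, $a_v=1$ when $t\ge k+1$, and $a_v\le-1$ when $t\le-1$. So $a_vt\ge|t|-Ck$. The derivative $\partial_tR_v$ is bounded and vanishes outside $[0,k+2]$. By (5) and the boundedness of $\nabla\rho$, we also have $\langle\nabla_{x_j}R_v,x_j\rangle\ge M\|x_j\|-C$. Summing gives $\langle g,y\rangle\ge\|y\|-Ck$ for all $g\in\partial f_s(y)$. Now substitute $\theta=y-\eta g$ and use $\|g\|^2\le\Lambda k$.

(c) Suppose that $\theta$ lies in the sets for $s\ne s'$. The two maximizers $(t,x)$ and $(t',x')$ are within distance $2c_0$. Lemma 8 gives $t>k$ and
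$$\|p_s(t)-p_{s'}(t)\|\le2+\|x-x'\|+2M|t-t'|\le3.$$
But the last blocks of these two curves are at distance at least $M\phi(\frac12)=M/8>3$.

(d) By Lemma 4(a), $\sqrt{1+R_*}$ is $C$-Lipschitz. By Lemma 6(b) and (8), $\|y^q-\theta\|\le C\eta\sqrt{1+R_*(y^q)}$. For small $\eta$, it follows that
$$\Big|\sqrt{1+R_*(y^q)}-\sqrt{1+R_*(\theta)}\Big|\le\tfrac12\sqrt{1+R_*(y^q)}.$$
The three scales $\ell(y^q)$ are thus within an absolute factor of one another. Put
$$\ell_\theta=\min\{k,\ell(y^1),\ell(y^2),\ell(y^3)\},\qquad v^q=\hat v(y^q).$$
The norm bound follows from Lemma 6(b).

The value $A_{\ell_\theta}(s,v^q)$ determines $\lfloor\tau(s,v^q)/\ell(y^q)\rfloor$, including whether it is infinite. By Lemma 7, it determines $f_s$ near $y^q$ up to a constant. It therefore determines whether $y^q$ is a local maximizer in (2) for $f_s$. One of the three points is that maximizer by the proof of (a), and (8) gives the gradient. ∎

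### F. Bound on the Information from Private Gradients

**Lemma 10 (Block queries).** *Let $s$ be uniform on $\{0,1\}^k$. In each of $n$ rounds, a player adaptively chooses a power of two $\ell\le k$ and three leaves. It then sees a fresh uniform $\xi_i\in[0,1]$. If $\xi_i\le\alpha\ell$, it also learns $A_\ell(s,v)$ for each chosen leaf $v$. There is an absolute constant $c_1>0$ such that, if $n\alpha\le c_1k$, the player names $s$ with probability at most $\frac12$.*

*Proof.* Condition on the player's randomness and on all the $\xi_i$. Put $N_\ell=|\{i:\xi_i\le\alpha\ell\}|$. At most $3N_\ell$ answers are given at scale $\ell$.

At each scale, keep the largest answer so far as a record, initially zero. Encode each answer by the increase it causes in this record. A positive increase determines the answer. After a zero increase, the answer depends only on the blocks of $s$ covered by the record. Those blocks are known from the leaf that set it. By induction, the increases determine the whole transcript.

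After padding with zeros, the increases at scale $\ell$ form $3N_\ell$ nonnegative integers with sum at most $k/\ell$. The number of possible outputs is therefore at most
$$Z=\prod_{\ell=1,2,4,\dots,k}\binom{3N_\ell+k/\ell}{k/\ell},$$
and the conditional success probability is at most $Z2^{-k}$.

The inequality $\ln(1+x)\le x^\delta/\delta$ holds for $0<\delta\le1$. Using $\delta=\frac34$ and $\delta=\frac14$ gives
$$\ln\binom{i+j}{j}\le i\ln(1+j/i)+j\ln(1+i/j)\le6\,i^{1/4}j^{3/4}.$$
The final bound also holds for $i=0$. Since $\mathbb EN_\ell\le n\alpha\ell$, Jensen's inequality yields
$$\mathbb E\ln Z\le6(3n\alpha)^{1/4}k^{3/4}\sum_\ell\ell^{-1/2}\le21(3c_1)^{1/4}k.$$
Choose $c_1$ so that this is at most $(k\ln2)/8$. By Markov's inequality, $Z\le2^{k/2}$ with probability at least $\frac34$. The success probability is at most $\frac14+2^{-k/2}\le\frac12$. ∎

### G. Proofs of the Main Results

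*Proof of Theorem 1.* (A) We begin with the upper bound. Returning $0$ gives error at most $2L\Delta$. SGD with a tuned constant step size and a uniformly random output iterate gives error at most $C(L\Delta/n+\sigma\sqrt{L\Delta/n})$ under Assumptions 1 and 2 [3].

(B) For the lower bound, it suffices to take $Q=3$, since a loss can be repeated. Put $\gamma^2=L\Delta/(3C_2k)$. Replace every function $G$ in Lemma 9 by
$$\theta\mapsto\frac{C_2\gamma^2}{L}\,G\Big(\frac{L\theta}{C_2\gamma}\Big),$$
and let $\ell_\theta$ refer to the corresponding unscaled point. Assumptions 1, 3 and 4 now hold, with a radius independent of $s$. All squared gradient norms at $\theta$ are at most $L\Delta\ell_\theta/k\le L\Delta$.

By Lemma 9(c), an output with $\|\nabla F_s(\hat\theta)\|\le c_0\gamma$ identifies $s$. Suppose that a uniform secret can be identified with probability at most $\frac12$. Then some $s$ has
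$$\mathbb E\|\nabla F_s(\hat\theta)\|^2\ge c_0^2\gamma^2/2=cL\Delta/k.\tag{9}$$

(C) We apply (9) to two oracles. The first returns exact gradients. Each reply is one of three known vectors, so the probability of identifying $s$ is at most $3^n2^{-k}$. Taking $4n\le k<8n$ gives the lower bound $cL\Delta/n$.

For the second oracle, put $\alpha=L\Delta/(k\sigma^2)$ and $\pi_\theta=\min\{1,\alpha\ell_\theta\}$. With $\xi$ uniform on $[0,1]$, return
$$g(\theta;\xi)=\frac{\mathbf 1[\xi\le\pi_\theta]}{\pi_\theta}\,\nabla F_s(\theta).$$
This is unbiased, with variance $(\pi_\theta^{-1}-1)\|\nabla F_s(\theta)\|^2\le\sigma^2$. By Lemma 9(d), the player of Lemma 10 can simulate it. Let $k$ be the least power of two satisfying
$$k\ge\max\Big\{4,\ \sqrt{nL\Delta/(c_1\sigma^2)}\Big\}.$$
Then $n\alpha\le c_1k$, and (9) gives the lower bound $c\min\{L\Delta,\sigma\sqrt{L\Delta/n}\}$.

Use whichever oracle has the smaller $k$. Then $k\asymp L\Delta/\varepsilon_n^2$, and the dimension is $k^2+1$. ∎

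*Proof of Theorem 3.* (A) Call an objective *admissible* if it satisfies Assumptions 1, 3 and 4 for the given losses and radius. We claim that there are two points, depending only on these data, such that every admissible objective is stationary at one of them.

Let $\mathcal B$ be the closed ball of radius $B$, and let $\mathcal Z\subseteq\mathcal B$ be the set where $\nabla\mathcal L^1=\nabla\mathcal L^2$. Let $U$ be a connected component of $\mathcal B\setminus\mathcal Z$. For admissible $F$, the two sets $\{\nabla F=\nabla\mathcal L^q\}$ are relatively closed and partition $U$. Hence a single index $q$ is correct throughout $U$. Call an index *feasible on $U$* if it is correct there for some admissible objective.

The claim holds if the common gradient vanishes somewhere in $\mathcal Z$. It also holds if some $U$ contains a zero of $\nabla\mathcal L^q$ for each feasible $q$.

Otherwise, choose on each $U$ a feasible gradient field that has no zero in $U$, and use the common field on $\mathcal Z$. The resulting field $V$ never vanishes. It is continuous, because the components are relatively open and the two fields agree on $\mathcal Z$. By Brouwer's theorem, the map $\theta\mapsto-BV(\theta)/\|V(\theta)\|$ has a fixed point. There $\|\theta\|=B$ and $\langle V(\theta),\theta\rangle<0$. But $V(\theta)$ is the gradient at $\theta$ of some admissible objective, which contradicts Assumption 4. This proves the claim.

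(B) Average $\lfloor n/2\rfloor$ private gradients at each of the two points, and return the point whose average has the smaller norm. If the estimation errors are $\zeta_1$ and $\zeta_2$, then $\|\nabla F(\hat\theta)\|\le\|\zeta_1\|+\|\zeta_2\|$. The expected squared norm is at most $4\sigma^2/\lfloor n/2\rfloor\le12\sigma^2/n$. Returning $0$ gives the alternative bound $2L\Delta$.

(C) The lower bound is a standard two-point argument. Let $\gamma^2=\min\{L\Delta,\sigma^2/(4n)\}$. Take the losses $F_\pm(\theta)=L\theta^2/2\pm\gamma\theta$ on $\mathbb R$, with $B=\gamma/L$. Let $F$ be one of them, and add Gaussian noise of variance $\sigma^2$ to the private gradients.

The two transcripts have relative entropy at most $2n\gamma^2/\sigma^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. We have $|F_+'|\ge\gamma$ on $[0,\infty)$ and $|F_-'|\ge\gamma$ on $(-\infty,0)$. One of the two instances therefore has expected error at least $\gamma^2/4$. ∎

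## VI. Conclusions

For smooth nonconvex objectives in unrestricted dimension, an exact gradient among three modalities at every parameter does not improve the minimax rate of private-gradient validation. The $T^{-1/2}$ rate of [1] is thus optimal in this model, even for rules with unlimited memory and free access to the distillation losses. A faster guarantee needs more structure, such as agreement between two modalities or one modality that remains correct throughout.

These are worst-case results about fusion, and they do not conflict with the empirical gains reported in [1]. They leave open whether particular architectures or logit filters provide the missing structure. The two-modality rule is information-theoretic, and we make no claim about its computational cost.
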